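# Length Generalization of Diagonal Recurrent Neural Networks: Learning Long-Term Memory from Short Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tanh recurrent networks with diagonal hidden-to-hidden weights. We determine how long the training sequences must be for an inverse-polynomial training error to force error at most $\delta$ on sequences of a much larger length $t$. The bounds hold at every width, for bounded read-out norm and input weights bounded above and below in norm. There are three regimes. (i) Below the stability cutoff, length two suffices for all $t$. (ii) At the cutoff, the required length is $\delta^{-2}$ up to logarithms. (iii) When the recurrent weights may exceed the cutoff but stay away from it, length $O(\log(t/\delta))$ suffices for test inputs carrying inverse-polynomial noise, and $\Omega(\log t)$ is necessary. The third result holds although these networks can remember an input forever. Its proof uses the exploding gradients as a magnifier: sequences of length $T$ with four nonzero entries locate the bistable neurons to resolution $e^{-\Omega(T)}$. Consequently, in fixed input dimension, projected gradient descent on a random network learns such systems in polynomial time from logarithmically short sequences.

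## 1. Introduction

Recurrent neural networks (RNNs) are routinely run on longer sequences than they were trained on. For Elman networks with diagonal recurrent weights, Cayci and Eryilmaz [6] bound the width and the number of gradient steps needed to fit sequences of a given length $T$. Their bounds are polynomial in $T$ when the recurrent weights lie below a cutoff, which equals $1$ for tanh, and exponential in $T$ above it. Above the cutoff a neuron is bistable and may retain an input forever, so a long sequence cannot be replaced by its last few entries. This suggests that systems with long-term memory must be trained at the length at which they will be used. We show that exponentially shorter sequences are enough.

Three questions guide the paper.

- How long must the training sequences be if the width is unrestricted?
- Can long-term memory be learned without seeing long sequences?
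- Is the cutoff a property of the learning problem, independently of the algorithm?

**Length generalization.** For symmetric linear RNNs, Cohen-Karlik et al. [8] prove extrapolation under a balancedness condition once the training length exceeds twice the teacher's dimension. They also show that this length is needed. Ahuja and Mansouri [1] show that zero risk at length two gives exact generalization for state space models and RNNs of constrained hidden dimension. They obtain approximate guarantees for classes whose Lipschitz constant does not grow with the length, a hypothesis that fails above the cutoff. Quantitative bounds are also known for linear systems [12], for formal language classes [7] and for transformers [11]. Under fading memory one can simply truncate the input [5, 13]. We know of no earlier quantitative guarantee for bistable recurrences that is uniform in the width.

**Identification of neural networks.** Albertini and Sontag [2] recover generic recurrent networks from their whole input-output behavior. Fefferman [10] recovers feedforward tanh networks from their complex singularities, and Lemma 4.3 below also uses poles. These are exact results, whereas we need stable ones. We regard a diagonal network as a population of scalar systems driven by one input. The link between observing a population and tomography appears, for linear systems, in Zeng et al. [17]. We also use the Cramér–Wold device, the averaging argument behind Wegner's estimate [16], the smoothed input model of Spielman and Teng [15], and the classical duality between moment matching and polynomial approximation.

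### 1.1. Our Contributions

- **Exponential length generalization beyond the cutoff.** Agreement to within $e^{-T}$ at length $T$ implies agreement on smoothed inputs up to length $e^{cT}$ (Theorem 4.1). This is optimal up to the constant in the exponent (Theorem 4.4(b)).
- **Two steps determine the network.** At every gain and width, the outputs at length two determine all outputs. Below the cutoff this is Hölder stable, uniformly in the length (Theorem 4.2).
- **The cutoff is the hard case.** With recurrent weights in $[-1,1]$, a training length polynomial in $1/\delta$ is unavoidable (Theorem 4.4(a)).
- **Learning at polynomial cost.** Projected gradient descent on the read-out of a random network attains the first two guarantees with polynomial width, sample size and number of iterations (Corollary 4.5).

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the total variation norm of a signed measure. A zero input is a *blank*, and $0^k$ denotes $k$ blanks. Positive constants $c,C$ may change from line to line. They depend only on the parameters $d,\alpha,r,R,\gamma$ of Section 2, and never on a width or a length. We use the following classical facts [9, 14].

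**(F1)** A function holomorphic and bounded by $2$ on a fixed complex neighborhood of a real box is, on the box, within $Ce^{-ck}$ of a polynomial of degree at most $k$. If a polynomial of degree at most $k$, $k\ge1$, is bounded by $1$ on a fixed box or ball, its absolute coefficients sum to at most $e^{Ck}$.

**(F2)** Let $G$ be holomorphic and bounded by $M$ on a fixed disc or bidisc centered at $0$. If $|G|\le M\epsilon$ at its real points, then the Taylor coefficients of $G$ of order $j\ge1$ are at most $Me^{Cj}\epsilon^{c}$. This follows from the two-constants theorem in each variable and Cauchy's estimate.

**(F3)** The Taylor coefficients $\tau_j$ of tanh satisfy $|\tau_j|\ge 2(2/\pi)^{j+1}$ for odd $j$.

## 2. Learning Dynamical Systems from Short Sequences

### 2.1. Diagonal Elman-Type Networks of Arbitrary Width

An input is a sequence $X=(X_0,\dots,X_{t-1})$ in the unit ball of $\mathbb R^d$. A neuron with parameter $\theta=(w,u)\in\mathbb R\times\mathbb R^d$ evolves by
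$$h_0=0,\qquad h_{s+1}=\tanh(wh_s+u^\top X_s).$$
Its final state $h_t$ is denoted $h(X;\theta)$ or $h(X)$. It is odd in $u$, and leading blanks do not change it.

Fix $\alpha>0$ and $0<r<R$, and let
$$K=\{(w,u):|w|\le\alpha,\ r\le\|u\|\le R\}.$$
A *network* is a signed measure $\mu$ on $K$ with $\|\mu\|\le1$. Its output is
$$F^\mu(X)=\int h(X;\theta)\,d\mu(\theta).$$
Up to normalization, the width-$m$ network of [6] is $\mu=m^{-1/2}\sum_ic_i\delta_{(W_{ii},U_i)}$. Half the difference of two networks is again a network. Length generalization therefore amounts to showing that a network with small outputs on short sequences has small outputs on long ones.

For $\gamma\in(0,1/2]$, we call $S_\gamma=\{(w,u):||w|-1|<\gamma\}$ the *critical band*.

### 2.2. Training and Test Sequences

A sequence is *$q$-sparse* if at most $q$ of its entries are nonzero. Define
$$\varepsilon_{T,q}(\mu)=\sup\{|F^\mu(X)|:X\text{ is $q$-sparse, of length at most }T\},\qquad \varepsilon_T=\varepsilon_{T,T}.$$
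Corollary 4.5 converts these uniform errors into a statement about samples.

A random sequence $X$ is *$\kappa$-smoothed*, where $\kappa\ge1$, if the following holds for every $s$ and every unit vector $e$: given all other entries, $e^\top X_s$ has a conditional density bounded by $\kappa$. For example, perturb each entry of an arbitrary sequence independently and uniformly in a ball of radius $\varsigma$ inside the unit ball. The result is $(C/\varsigma)$-smoothed. Test sequences need not be sparse or stationary, and need not resemble the training sequences.

### 2.3. Main Results: An Overview

**Theorem (Theorems 4.1, 4.2 and 4.4, informal).** *With inverse-polynomial training error, the training length needed for test error $\delta$ is as follows.*

| Recurrent weights | Training length | Test inputs |
|---|---|---|
| $\lvert w\rvert\le\alpha<1$ | $2$ | all, of every length |
| $\lvert w\rvert\le1$ | $\delta^{-2}$, up to a factor $\log^2(1/\delta)$ | all, of every length |
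| $\lvert w\rvert\le\alpha$, outside $S_\gamma$, with $\alpha>1+\gamma$ | $O(\log(\kappa t/\delta))$, and $\Omega(\log t)$ for $\kappa=t$ | $\kappa$-smoothed, of length $t$ |

**Remark 2.1.**

- **Networks that meet the critical band.** For fixed $\delta$ no gap is needed. Taking $\gamma=(\delta/8)^2$ in Theorem 4.1 gives training length $O_\delta(1+\log(\kappa t))$ for all networks.
- **Role of the nonlinearity.** For a linear activation, length $T$ reveals only the moments $\int w^au\,d\mu$ with $a<T$. No finite length then determines a network of unrestricted width.
- **Role of the assumptions.** Beyond the cutoff, smoothing cannot be dropped, by Theorem 4.4(b). A lower bound on $\|u\|$ is also needed, because a bistable neuron with tiny $u$ stays invisible for a long time and then saturates.

## 3. What Short Sequences Reveal about the Weights

Call a network $\mu$ *$(N,q)$-quiet* if $\varepsilon_{N,q}(\mu)\le e^{-N}$. Bounds of the form $Ce^{-cN}$ are trivial for bounded $N$, so we take $N$ large throughout. The next lemma is proved in Appendix A.1.

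**Lemma 3.1 (Analyticity of the hidden state).** *Let $\mathcal B=[-\alpha,\alpha]\times[-R,R]^d$.*

1. *For sequences of length at most $k$, the state $h$ is holomorphic in $(X,\theta)$ and bounded by $2$ on the complex $e^{-Ck}$-neighborhood of the real set $\{\|X_s\|\le1,\ \theta\in\mathcal B\}$. On that real set, its first and second derivatives are at most $e^{Ck}$.*
2. *If $\alpha<1$, then $h(X;\cdot)$ is holomorphic and bounded by $2$ on the complex $c$-neighborhood of $\mathcal B$, for every input $X$ of every length.*

### 3.1. Separating Neurons by Their Recurrent Weights

A faint copy of an input, sent $a$ steps early, arrives multiplied by $w^a$. This lets us multiply the unknown measure by a polynomial in $w$.

**Lemma 3.2.** *Let $q\le3$, let $\mu$ be $(N,q+1)$-quiet, and let $1\le k\le N/2$. For every $q$-sparse $X$ of length at most $k$ and every integer $0\le a\le k$,*
$$\Big|\int w^ah(X)\,d\mu\Big|\le e^{Ck-N/2}.$$

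*Proof.* The claim is immediate if $a=0$ or if $X$ is entirely blank. Otherwise delete leading blanks and write $X=(X_0,X')$ with $X_0\ne0$. For $y,b\in[0,1]$, put
$$g(y,b)=h(yX_0,0^{a-1},bX_0,X').$$
The preactivation at the entry $bX_0$ is $(w^ay+b)u^\top X_0+O(y^3)$. Hence $\partial_yg(0,b)=w^a\partial_bg(0,b)$, and
$$w^a\big(h(X)-h(X')\big)=\int_0^1\partial_yg(0,b)\,db.$$

By Lemma 3.1, replacing the derivative by $(g(y,b)-g(0,b))/y$ costs at most $e^{Ck}y$. The two sequences involved are $(q+1)$-sparse and have length at most $N$. The $\mu$-integral of the left side is therefore at most $e^{Ck}y+2e^{-N}/y$ in modulus. Take $y=e^{-N/2}$ and repeat with $X'$. After at most three rounds only blanks remain. ∎

Consider the four overlapping sets
$$J_1=\{|w|\le1-\gamma/2\},\quad J_2=S_\gamma,\quad J_3=\{w\ge1+\gamma/2\},\quad J_4=\{w\le-1-\gamma/2\}.$$

**Proposition 3.3 (Decomposition).** *If $\mu$ is $(N,4)$-quiet and $N\ge C$, then $\mu=\mu_0+\mu_1+\dots+\mu_4$ with $\|\mu_0\|\le Ce^{-cN}$. For $j\ge1$, the measure $\mu_j$ is concentrated on $J_j$, satisfies $|\mu_j|\le|\mu|$, and is $(cN,3)$-quiet.*

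*Proof.* Take the Bernstein basis polynomials of degree $k$ on $[-\alpha,\alpha]$. Assign each one to an index $j$ such that the open $\gamma/4$-neighborhood of its node lies in $J_j$. Let $\chi_j$ be the sum of those assigned to $j$. Then $\chi_j\ge0$ and $\sum_j\chi_j=1$ on $[-\alpha,\alpha]$. Hoeffding's inequality gives $\chi_j\le2e^{-ck}$ outside $J_j$.

Put $\mu_j=\chi_j\mathbf 1_{J_j}\mu$, so that the remainder satisfies $\|\mu_0\|\le8e^{-ck}$. Lemma 3.2 and (F1) give
$$\varepsilon_{k,3}(\mu_j)\le e^{Ck-N/2}+2e^{-ck}.$$
Choose $k=\lfloor c'N\rfloor$ with $c'$ small. ∎

### 3.2. Analytic Test Functions

**Proposition 3.4.** *Let $\nu$ be $(N,2)$-quiet and supported in a fixed box $[-\alpha',\alpha']\times[-R,R]^d$. Let $g$ be odd in $u$, and holomorphic and bounded by $2$ on a fixed complex neighborhood of the box. Then $|\int g\,d\nu|\le Ce^{-cN}$, where the constants may also depend on the box and the neighborhood.*

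*Proof.* Let $a\le k\le N/2$ and $\|x\|\le1$. The function
$$G(s)=\int w^a\tanh(su^\top x)\,d\nu$$
is holomorphic and bounded by $e^{Ck}$ for $|s|<\min(1,1/R)$. By Lemma 3.2, $|G(s)|\le e^{Ck-N/2}$ for real $s$ in this disc. Facts (F2) and (F3) give
$$\Big|\int w^a(u^\top x)^j\,d\nu\Big|\le e^{Ck-cN}\qquad\text{for odd }j\le k.$$

The integral is a polynomial in $x$. Its coefficients are positive integer multiples of the moments $\int w^au^\beta d\nu$ with $|\beta|=j$. By (F1), these moments obey a bound of the same form.

Approximate $g$ by a polynomial of degree at most $k$, using (F1), and take its odd part in $u$. This yields $|\int g\,d\nu|\le Ce^{-ck}+e^{Ck-cN}$. Choose $k=\lfloor c'N\rfloor$ with $c'$ small. ∎

### 3.3. Locating the Bistable Neurons

Moments of degree $O(N)$ resolve the parameter space only to a scale polynomial in $1/N$. For bistable neurons we need exponentially finer resolution, and their instability supplies it.

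Let $\underline w=1+\gamma/2$. Enlarging $\alpha$ if necessary, assume $\alpha>\underline w$. For $w>1$, let $f(y)=w\tanh y$, which is the effect of a blank on the preactivation. Let $H(w)$ be the positive solution of $H=\tanh(wH)$. It is smooth in $w$.

Fix $y_0\in(0,1]$ and $\Lambda>1$ such that $f'\ge\Lambda$ on $[-y_0,y_0]$ for all $w\ge1+\gamma/4$. With powers of $f$ denoting iterates, put
$$\lambda=\min\Big\{\frac14,\frac{y_0}{4R}\Big\},\qquad Q_k(w,z)=\frac{w^kf^{-k}(\lambda z)}{z}.$$
Quotients by $z$ are extended continuously to $z=0$. The next lemma is proved in Appendix A.2.

**Lemma 3.5.** *The following statements hold uniformly for $w,w'\in[\underline w,\alpha]$.*

1. *We have $f(y)\ge\Lambda\min(y,y_0)$ for $y\ge0$, and $|f(y)-wH(w)|\le(1-c)|y-wH(w)|$ for $y\ge y_0$. Moreover,*
$$|\tanh f^l(y)-H(w)\operatorname{sgn}y|\le Ce^{-cl}\qquad\text{whenever }|y|\ge e^{-cl}.$$
2. *For $k\ge1$ and $|z|,|z'|\le R$, the function $Q_k$ is even in $z$, satisfies $|Q_k|\le C$, and*
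$$|z^2-z'^2|\le C\big(|Q_k(w,z)-Q_k(w',z')|+|w-w'|\big).$$

**Proposition 3.6 (Exponential resolution).** *Let $\nu$ be $(N,3)$-quiet and concentrated on $J_3$ or on $J_4$. For every $1$-Lipschitz function $g$ on $\mathbb R^{d+1}$ that is odd in $u$,*
$$\Big|\int g\,d\nu\Big|\le Ce^{-cN}.$$

*Proof.* Replacing $w$ by $-w$ has the same effect on $h$ as replacing each $X_s$ by $(-1)^{t-1-s}X_s$. So we may assume that $\nu$ is concentrated on $J_3$. Fix a unit vector $x$ and write $z=u^\top x$. Let $l=\lfloor N/2\rfloor$ and $k=\lfloor c_2N\rfloor$, where $c_2\le1/4$ is chosen at the end.

*Step 1: a sequence that applies a sharp threshold.* For $|a|\le1/(4\alpha)$ and $|b|\le1$, consider
$$X=(ax,\ bx,\ 0^{k-1},\ -\lambda x,\ 0^l).$$
It is $3$-sparse and has length at most $N$. We have $h(X)=\tanh f^l(Y)$, where
$$Y=f^k\big(f(az)+bz\big)-\lambda z.$$
Define
$$B=w^{-k}Q_k(w,z)-f(az)/z.$$
Then $|B|\le\lambda+\alpha|a|\le1/2$, and $f(az)+bz=f^{-k}(\lambda z)+(b-B)z$. The map $f^k$ is increasing, and its derivative is at least $1$ on $f^{-k}([-y_0,y_0])$. Since $|\lambda z|\le y_0/2$, it follows that
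$$\operatorname{sgn}Y=\operatorname{sgn}(z)\operatorname{sgn}(b-B),\qquad |Y|\ge\min\{|z||b-B|,\ y_0/2\}.$$

Let $\eta=e^{-c_1N}$, with $c_1\le1$ small and independent of $c_2$. By Lemma 3.5(1), $h(X)$ is within $\eta$ of $H(w)\operatorname{sgn}(z)\operatorname{sgn}(b-B)$ whenever $|z|\ge\eta$ and $|b-B|\ge\eta$. Thus
$$\int_{-1}^1\big|h(X)-H(w)\operatorname{sgn}(z)\operatorname{sgn}(b-B)\big|\,db\le C\big(\eta+\mathbf 1_{\{|z|<\eta\}}\big).\tag{3.1}$$

For real $\rho$, let $\varphi(b)$ be $e^{i\rho b}$ times a fixed smooth cutoff that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Then
$$\int\varphi'(b)\operatorname{sgn}(b-B)\,db=-2e^{i\rho B}.$$
Integrate $F^\nu(X)$ against $\varphi'(b)\,db$, and use $|F^\nu(X)|\le e^{-N}$ and (3.1). We obtain
$$\Big|\int H(w)\operatorname{sgn}(z)e^{i\rho B}d\nu\Big|\le C(1+|\rho|)\,\mathsf{err}(x),\qquad \mathsf{err}(x):=\eta+|\nu|\{|u^\top x|<\eta\}.\tag{3.2}$$

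*Step 2: plane waves in curved coordinates.* Fix $w_0\in[\underline w,\alpha]$. Put
$$\Psi(w,z)=(w_0/w)^kQ_k(w,z),\qquad M=\underline w^{\,k/5}.$$
Given $\xi\in\mathbb R^2$ with $\|\xi\|\le M$ and $|\xi_2|\ge M^{-2}$, choose $\rho=\xi_2w_0^k$ and $a=-\xi_1/\rho$. Then $M^3\le|\rho|\le e^{Ck}$ and $|a|\le M^{-2}$, so $a$ is admissible. Since $f(az)/z=aw+O(|a|^3)$ and $|\rho||a|^3\le M^{-3}$, we have
$$\rho B=\xi_1w+\xi_2\Psi+O(M^{-3})$$
on the whole support of $\nu$. Hence (3.2) gives
$$\Big|\int H(w)\operatorname{sgn}(z)e^{i(\xi_1w+\xi_2\Psi)}d\nu\Big|\le CM^{-3}+e^{Ck}\mathsf{err}(x).\tag{3.3}$$

*Step 3: functions of $(w,z)$.* Let $g_1(w,z)$ be complex-valued, $1$-Lipschitz and odd in $z$. Take a partition of unity on $[\underline w,\alpha]$ by $O(k)$ tent functions. Each is $Ck$-Lipschitz and supported within $1/k$ of its center. Consider one of them, $\vartheta$, and take $w_0$ in Step 2 to be its center.

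On the window $|w-w_0|\le1/k$, the factor $(w/w_0)^k$ is bounded above and below and is $Ck$-Lipschitz. Restrict to $w\in[\underline w,\alpha]$ in this window and to $0\le z\le R$. By Lemma 3.5(2), the map $(w,z)\mapsto(w,\Psi)$ is then injective with bounded range. Its inverse is $\frac12$-Hölder with constant $C\sqrt k$. So $g_1/H$ is a bounded $\frac12$-Hölder function of $(w,\Psi)$.

Extend this function to the plane with comparable bounds, by applying McShane's extension and truncation to its real and imaginary parts. Multiply the extension by $\vartheta(w)$ and by a fixed cutoff in $\Psi$ equal to $1$ on the above range. The result $G$ is bounded by $C$, is supported in a fixed box, and has $\frac12$-Hölder constant at most $Ck$. It satisfies
$$\vartheta(w)g_1(w,z)=H(w)\operatorname{sgn}(z)\,G(w,\Psi(w,z))\qquad\text{on }[\underline w,\alpha]\times[-R,R].$$

Fix a Schwartz kernel of integral $1$ whose Fourier transform is supported in the unit ball, and convolve $G$ with it at scale $1/M$. This gives, uniformly on $\mathbb R^2$,
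$$G(y)=\int_{\|\xi\|\le M}A(\xi)e^{i\xi^\top y}d\xi+O(kM^{-1/2}),\qquad |A|\le C.$$
The frequencies with $|\xi_2|<M^{-2}$ contribute $O(1/M)$. Apply (3.3) to the others and sum over the tent functions:
$$\Big|\int g_1(w,u^\top x)\,d\nu\Big|\le Ck^2M^{-1/2}+e^{Ck}\mathsf{err}(x)\le Ce^{-ck}+e^{Ck}\mathsf{err}(x).\tag{3.4}$$

*Step 4: functions of $(w,u)$.* Oddness gives $|g|\le\|u\|$. Multiply $g$ by a fixed cutoff equal to $1$ on $K$, smooth in the same way at a scale $1/L$ with $L\ge1$, and take the odd part in $u$. On $K$ this gives
$$g(w,u)=\int_{\|(\omega,\xi)\|\le L}A(\omega,\xi)e^{i\omega w}\sin(\xi^\top u)\,d\omega\,d\xi+O(1/L),\qquad|A|\le C.$$
Apply (3.4) with $x=\xi/\|\xi\|$ and $g_1=e^{i\omega w}\sin(\|\xi\|z)/L$. Because $\|u\|\ge r$, the average of $\mathsf{err}(x)$ over the unit sphere is at most $C\eta$. Therefore
$$\Big|\int g\,d\nu\Big|\le C/L+CL^{d+2}\big(e^{-ck}+e^{Ck-c_1N}\big).$$
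Choose $c_2$ so small that the bracket is at most $Ce^{-cN}$. Then take $L=e^{c_3N}$ with $c_3$ small. ∎

## 4. Length Generalization of RNNs: Rates and Analysis

### 4.1. Logarithmic Training Length beyond the Cutoff

**Theorem 4.1.** *Let $\alpha>0$ and $\gamma\in(0,1/2]$. For a network $\mu$ and $T\ge1$, put $N=\min\{T,\log(1/\varepsilon_{T,4}(\mu))\}$. Every $\kappa$-smoothed sequence $X$ of length $t$ satisfies*
$$\mathbb E|F^\mu(X)|\le C\sqrt{\kappa t}\,e^{-cN}+4\sqrt\gamma\,|\mu|(S_\gamma).$$

*Proof.* The network is $(N,4)$-quiet. Decompose it by Proposition 3.3. The remainder $\mu_0$ contributes at most $Ce^{-cN}$.

*Stable neurons.* Apply Lemma 3.1(2) with $1-\gamma/2$ in place of $\alpha$. Proposition 3.4 then gives $|F^{\mu_1}(X)|\le Ce^{-cN}$ for every $X$.

*Critical neurons.* We use the inequality
$$|\tanh y-\tanh y'|\le2\tanh(|y-y'|/2).\tag{4.1}$$
It shows that, for $|w|\le1+\gamma$, two states driven by the same $s$ inputs end within $2D_s$ of each other, where $D_0=1$ and $D_{s+1}=\tanh((1+\gamma)D_s)$. The sequence $D_s$ decreases to $H(1+\gamma)$. This limit is at most $\sqrt{3\gamma}$, because $\operatorname{artanh}H\ge H+H^3/3$.

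Fix $s=s(\gamma)$ with $D_s\le2\sqrt\gamma$. Let $X'$ consist of the last $\min(s,t)$ entries of $X$. Then $|h(X)-h(X')|\le4\sqrt\gamma$ on $S_\gamma$. Lemma 3.1(1) and Proposition 3.4 apply to $h(X')$, so
$$|F^{\mu_2}(X)|\le Ce^{-cN}+4\sqrt\gamma\,|\mu|(S_\gamma).$$

*Bistable neurons.* Regard $h$ as a function of the numbers $z_s=u^\top X_s$. It is monotone in each of them and bounded by $1$, so $\int_{\mathbb R}|\partial_{z_s}h|\,dz_s\le2$. Conditioning on the other entries gives $\mathbb E|\partial_{z_s}h|\le2\kappa/\|u\|$. By the chain rule, $\nabla_\theta h=\sum_s(\partial_{z_s}h)(h_s,X_s)$. Hence
$$\mathbb E\|\nabla_\theta h(X;\theta)\|\le3\kappa t/\|u\|.\tag{4.2}$$

Let $h^\varsigma$ be the convolution of $h(X;\cdot)$ with a radial mollifier of radius $\varsigma\le r/2$. It is odd in $u$ and $(C/\varsigma)$-Lipschitz. By (4.2), $\mathbb E|h-h^\varsigma|\le C\kappa t\varsigma$ at every point of $K$. Proposition 3.6 now gives
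$$\mathbb E|F^{\mu_j}(X)|\le C\kappa t\varsigma+Ce^{-cN}/\varsigma,\qquad j=3,4.$$
Take $\varsigma=(e^{-cN}/(\kappa t))^{1/2}$, which is at most $r/2$ for large $N$. ∎

### 4.2. Training Length Two below the Cutoff

**Theorem 4.2.** *For every $\alpha$, a network with $\varepsilon_2(\mu)=0$ has $F^\mu(X)=0$ for all $X$. If $\alpha<1$, then every network satisfies*
$$\sup_{t\ge1}\varepsilon_t(\mu)\le C\,\varepsilon_2(\mu)^{c}.$$

Length one is not enough, since the first state does not depend on $w$.

For odd $j$ and $0\le a\le j$, write the coefficient of $s^ay^{j-a}$ in $\tanh(w\tanh s+y)$ as $\tau_j\binom ja p_{j,a}(w)$. The highest power of $w$ is obtained by replacing $\tanh s$ with $s$. Thus $p_{j,a}$ is a monic polynomial of degree $a$. The following lemma, proved in Appendix A.3, controls the inverse of this triangular system.

**Lemma 4.3.** *There are absolute constants $j_0$ and $c_0>0$ with the following property. For odd $j\ge j_0$ and $0\le k\le c_0j$, we have $w^k=\sum_{a\le k}x_ap_{j,a}(w)$ with $|x_a|\le4\cdot8^k$.*

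*Proof of Theorem 4.2.* Let $\epsilon=\varepsilon_2(\mu)$ and $\|x\|\le1$. Apply (F2) to $(s,y)\mapsto F^\mu(sx,yx)$ and then use (F3). This gives
$$\Big|\int p_{j,a}(w)(u^\top x)^jd\mu\Big|\le e^{Cj}\epsilon^c.$$
Use Lemma 4.3, and extract coefficients in $x$ as in Proposition 3.4. We get
$$\Big|\int w^au^\beta d\mu\Big|\le e^{C|\beta|}\epsilon^c\qquad\text{if $|\beta|\ge j_0$ is odd and }a\le c_0|\beta|.\tag{4.3}$$

Suppose $\alpha<1$, and let $X$ be any input. By Lemma 3.1(2) and (F1), $h(X;\cdot)$ is within $Ce^{-ck}$ of a polynomial $p$ of degree at most $k$ that is odd in $u$. To move its monomials into the range of (4.3), multiply it by
$$\chi(u)=\mathbb P\big\{\mathrm{Bin}(Ak,\|u\|^2/R^2)\ge Akr^2/(2R^2)\big\},$$
where $A$ is a large integer constant.

The function $\chi$ is an even polynomial in $u$. Its monomials have degrees between $Akr^2/R^2$ and $2Ak$, and its absolute coefficients sum to at most $e^{Ck}$. Hoeffding's inequality gives $|1-\chi|\le e^{-ck}$ on $K$. For large $A$, (4.3) covers every monomial of $\chi p$. Therefore
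$$|F^\mu(X)|\le Ce^{-ck}+e^{Ck}\epsilon^c.$$
Taking $k$ to be a small multiple of $\log(1/\epsilon)$, rounded up, proves the second claim.

For general $\alpha$, Lemma 3.1(1) gives the same inequality with constants depending on the length of $X$. If $\epsilon=0$, let $k\to\infty$. ∎

### 4.3. The Cutoff and the Lower Bounds

**Theorem 4.4.** *Let $T\ge1$ and $0<\epsilon\le1/e$.*

*(a) Let $\alpha=1$. Every network satisfies $\sup_t\varepsilon_t(\mu)\le\varepsilon_T(\mu)+\sqrt{6/T}$. Some network satisfies*
$$\varepsilon_T(\mu)\le\epsilon\qquad\text{and}\qquad\sup_t\varepsilon_t(\mu)\ge\frac{c}{\sqrt T\log(1/\epsilon)}.$$

*(b) Let $\alpha>1+\gamma$. There is a network on $\{w\ge1+\gamma\}$ with $\varepsilon_T(\mu)\le\epsilon$ and the following two properties.*

- *For every $t\ge C(T+\log\log(1/\epsilon))$, we have $\varepsilon_t(\mu)\ge H(\alpha)/4$.*
- *For every $t\ge e^{CT}\log(1/\epsilon)$, some $t$-smoothed sequence of length $t$ has $F^\mu(X)\ge H(\alpha)/4$ almost surely.*

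*Both examples have $O(\log(1/\epsilon))$ neurons.*

The teachers $\mu$ and $-\mu$ are both consistent, to precision $\epsilon$, with the all-zero labels. These lower bounds therefore apply to every learner that knows the labels only to that precision.

*Proof.* Put $k=\lceil\log(1/\epsilon)\rceil$ and fix $u=re_1$. Let $I$ be an interval of length $\ell$. Suppose that for all inputs of length at most $T$, the state $h$ is holomorphic in $w$ and bounded by $2$ on a disc of radius $4\ell$ centered at a point of $I$. On $I$, it is then within $4^{-k}\le\epsilon$ of its Taylor polynomial of degree $k$.

Let $\phi$ be continuous on a compact set $I'\subseteq I$, at uniform distance at least $\Delta>0$ from the polynomials of degree at most $k$. By Chebyshev's alternation theorem, there is a measure $\mu$ of norm $1$ on $k+2$ points of $I'$ that annihilates these polynomials and has $\int\phi\,d\mu\ge\Delta$. This network has $\varepsilon_T(\mu)\le\epsilon$. It remains to choose $I$ and $\phi$.

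*(a)* Let $D_s$ now denote the $s$-th iterate of tanh from a point $y>0$. Since $\frac23\le\coth^2y-y^{-2}\le1$,
$$y^{-2}+2s/3\le D_s^{-2}\le y^{-2}+s.\tag{4.4}$$
By (4.1) and (4.4), discarding all but the last $T$ inputs changes $h$ by at most $\sqrt{6/T}$. This is the upper bound.

For the lower bound, we first find the disc. Let $w$ be complex with $|w-1|\le\eta$, where $\eta$ is small. Suppose a preactivation $y$ has $|\operatorname{Im}y|\le b$, where $\sqrt\eta\le b\le2\sqrt\eta$. With $p=|\tanh\operatorname{Re}y|$, the addition formula gives
$$|\operatorname{Im}\tanh y|\le(1-p^2)\tan b,\qquad|\operatorname{Re}\tanh y|\le2p.$$
The imaginary part of the next preactivation is thus bounded in modulus by
$$(1+\eta)(1-p^2)\tan b+2\eta p\le(1+\eta)\tan b+\eta^2/b\le b+C\eta^{3/2}.$$
Start from $b=\sqrt\eta$ and take $\eta=c/T$. The first $T$ preactivations then stay in the strip $|\operatorname{Im}y|\le2\sqrt\eta\le\pi/4$, where $|\tanh y|\le1$. So we may take $\ell=\eta/4$ and $I'=I=[1-\ell,1]$.

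Let $t$ be the least even integer above $40k^2/\ell$, and let $\phi(w)=h((e_1,0^{t-1});w,u)$. Take $y=r$ in (4.4). On $I$ we have
$$0\le\phi\le\phi(1)=D_t,\qquad \phi(w)\le w^{t/2}D_{t/2}\le\sqrt3\,w^{t/2}D_t.$$
In particular, $\phi(1-4/t)\le D_t/4$. If a polynomial $P$ of degree at most $k$ were within $D_t/4$ of $\phi$, Markov's inequality for polynomials would give
$$\frac{D_t}4\le P(1)-P(1-4/t)\le\frac4t\cdot\frac{2k^2}{\ell}\cdot\frac{5D_t}4<\frac{D_t}4.$$
Hence we may take $\Delta=D_t/4\ge c/(k\sqrt T)$.

*(b)* Take $I=[\alpha-\ell,\alpha]$ with $\ell=e^{-C_1T}$. For large $C_1$, Lemma 3.1(1) supplies the disc, $I$ lies in $[1+\gamma,\alpha]$, and $|H(w)-H(\alpha)|\le H(\alpha)/8$ on $I$. Let $w_0$ be the midpoint of $I$, and put
$$I'=\{w\in I:|w-w_0|\ge\ell/(20k)\},\qquad\phi(w)=\operatorname{sgn}(w-w_0).$$

Suppose a polynomial $P$ of degree at most $k$ is within $1/2$ of $\phi$ on $I'$, and let $M=\max_I|P|$. By Bernstein's inequality, $P$ varies by at most $M/4$ over the gap $I\setminus I'$. Thus $M\le3/2+M/4$, so $M\le2$ and the variation is at most $1/2$. But $P$ must rise by at least $1$ across the gap. Hence we may take $\Delta=1/2$.

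Let $x_0=1/(2\alpha)$ and $x_1=-w_0\tanh(rx_0)/r$. Perturb each entry of $(x_0e_1,x_1e_1,0^{t-2})$ by at most $\varsigma=c_1\ell/k$, with $c_1$ small. The second preactivation is
$$(w-w_0)\tanh(rx_0)+O(\varsigma).$$
On $I'$ it has sign $\phi(w)$ and modulus at least $c\ell/k$.

By Lemma 3.5(1), the perturbed iteration keeps this sign. It multiplies the modulus by at least $(1+\Lambda)/2$ until the modulus reaches $y_0$. From then on the modulus stays at least $y_0$ and approaches $wH(w)$ geometrically, up to $O(\varsigma)$. For all $t\ge C\log(k/\ell)$ we therefore have $|h-H(\alpha)\phi|\le H(\alpha)/4$ on $I'$, and so $F^\mu(X)\ge H(\alpha)/4$.

Zero perturbations give the first property. Independent perturbations, uniform in the ball of radius $\varsigma$, give a $(Ck/\ell)$-smoothed sequence and hence the second. ∎

### 4.4. Learning by Projected Gradient Descent

Let $K'=K$ if $\alpha<1$, and let $K'=K\setminus S_\gamma$ if $\alpha>1+\gamma$. The teacher $\mu^\star$ is any network on $K'$. The training set consists of $n$ independent sequences $X^{(j)}$ of length $T$ with independent entries. Each entry is a blank with probability $1/2$ and is otherwise uniform in the unit ball.

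Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $K'$, and put $\mu_v=\sum_iv_i\delta_{\theta_i}$. With $[X]_s$ denoting the first $s$ entries of $X$, the empirical risk of [6] is
$$\widehat{\mathcal R}(v)=\frac1n\sum_{j=1}^n\sum_{s=1}^T\Big(F^{\mu_v}([X^{(j)}]_s)-F^{\mu^\star}([X^{(j)}]_s)\Big)^2.$$
Run $m^2$ steps of gradient descent from $v=0$, with step size $1/(2mT)$ and Euclidean projection onto $\{\|v\|_1\le1\}$. Call the resulting network $\hat\mu$.

**Corollary 4.5.** *There are constants $C_1,C_2$ such that, for $0<\delta\le1/2$, each of the following holds with probability at least $1-\delta$.*

1. *Let $\alpha<1$, $T=2$ and $m=n\ge\delta^{-C_2}$. Then $|F^{\hat\mu}(X)-F^{\mu^\star}(X)|\le\delta$ for all inputs of all lengths.*
2. *Let $\alpha>1+\gamma$, $T=\lceil C_1\log(\kappa t/\delta)\rceil$ and $m=n\ge(\kappa t/\delta)^{C_2}$. Then $\mathbb E_X|F^{\hat\mu}(X)-F^{\mu^\star}(X)|\le\delta$ for every $\kappa$-smoothed input law of length at most $t$.*

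*Proof.* Let $\nu=(\hat\mu-\mu^\star)/2$. By Theorems 4.2 and 4.1, it suffices to show $\varepsilon_{T,4}(\nu)\le\epsilon$, where $\epsilon=\delta^C$ in the first case and $\epsilon=e^{-T}$ in the second.

Suppose instead that $|F^\nu|>\epsilon$ at some $4$-sparse sequence, padded to length $T$ with leading blanks. By Lemma 3.1, $|F^\nu|\ge\epsilon/2$ on all sequences with the same blanks whose other entries are within $\epsilon e^{-CT}$ of the given ones. These sequences have training probability at least $e^{-CT}\epsilon^{4d}$. So the population risk of $\hat\mu$ is at least $e^{-CT}\epsilon^{4d+2}$. We show that it is smaller.

*Approximation.* Cover $K'$ by $O(\sqrt m)$ balls of radius $m^{-1/(2d+2)}$ centered in $K'$. Except with probability $C\sqrt m\,e^{-c\sqrt m}$, each contains some $\theta_i$. Moving the teacher's mass to the nearest $\theta_i$ gives a feasible $v$ with $\widehat{\mathcal R}(v)\le e^{CT}m^{-1/(d+1)}$.

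*Optimization.* For a convex $L$-smooth function, $\tau$ projected steps of size $1/L$ from $0$ leave a gap of at most $L\|v^*\|^2/(2\tau)$, where $v^*$ is a constrained minimizer [3]. Here $L=2mT$, so the gap is at most $T/m$.

*Generalization.* The empirical risk is a quadratic form in $(v,-1)$. Given the $\theta_i$, its $(m+1)^2$ coefficients are averages of independent variables bounded by $T$. By Hoeffding's inequality [4], it is within $4Tn^{-1/4}$ of the population risk on the whole $\ell_1$-ball, except with probability $2(m+1)^2e^{-\sqrt n/2}$.

For large $C_2$, the three errors sum to less than $e^{-CT}\epsilon^{4d+2}$, and the failure probabilities sum to less than $\delta$. ∎

**Remark 4.6 (Exploding gradients).** As in [6], the cost of training is exponential in $T$. The gain is that $T$ need only be logarithmic in the length at which the network is used. Our algorithm differs from that of [6]: it trains only the read-out and projects in $\ell_1$. Theorems 4.1 and 4.2 apply to any procedure that returns a network in the sense of Section 2.1.

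## 5. Conclusion and Future Work

The training length that a diagonal tanh network needs is not monotone in the size of its recurrent weights. It is two below the cutoff, polynomial in $1/\delta$ at the cutoff, and logarithmic beyond it. The instability that makes gradients explode also makes bistable neurons identifiable from short sequences.

Several questions remain open. Our exponents depend on $d$ and have not been optimized. The logarithmic lower bound uses noise of size about $1/t$, and a fixed noise level may allow even shorter training sequences. Corollary 4.5(2) uses blanks in the training law. Without them, the same proof gives cost $e^{O(T^2)}$, and we do not know whether polynomial cost is possible. Finally, the proofs rely on scalar monotone recurrences, and block-diagonal or gated networks would need new arguments.

## Appendix A. Proofs of the Technical Lemmas

### A.1. Proof of Lemma 3.1

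On the strip $|\operatorname{Im}y|\le b\le1$ we have $|\tanh'y|\le\sec^2b$. Perturb the real inputs and parameters by complex amounts of size at most $\eta\le1$. Let $\Delta_s$ be the modulus of the resulting change in $h_s$. As long as $\Delta_s\le1$ and $\alpha\Delta_s+C\eta\le b$,
$$\Delta_{s+1}\le\sec^2(b)\,(\alpha\Delta_s+C\eta).$$
For (1), take $b=1$ and $\eta=e^{-C'k}$ with $C'$ large. The derivative bounds follow from Cauchy's estimate.

For (2), choose $b$ with $\alpha\sec^2b<1$. Then choose $\eta$ with $\sec^2(b)(\alpha b+C\eta)\le b$. By induction, $\Delta_s\le b$ for all $s$. ∎

### A.2. Proof of Lemma 3.5

(1) The first inequality follows from the choice of $y_0$ and the monotonicity of $f$. The positive fixed point $y^*=wH(w)$ satisfies $y_0<y^*\le\alpha$. By concavity, for $y\ge y_0$ with $y\neq y^*$,
$$0\le\frac{f(y)-y^*}{y-y^*}\le\frac{y^*-f(y_0)}{y^*-y_0}\le1-\frac{(\Lambda-1)y_0}{\alpha}.$$
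If $y\ge e^{-cl}$ with $c$ small and $l$ large, then $\lfloor l/2\rfloor$ iterations bring $y$ above $y_0$. The remaining iterations contract it toward $y^*$, and $\tanh y^*=H(w)$. Negative $y$ follow by oddness, and bounded $l$ are absorbed in $C$.

(2) Let $A_j(y)=w^j\operatorname{artanh}(y/w^j)$. Then $w^kf^{-k}=A_k\circ\dots\circ A_1$. Each $A_j(y)=y+y^3/(3w^{2j})+\cdots$ is a power series in $(1/w,y)$ with nonnegative coefficients. Hence $Q_k$ is a power series in $(1/w,z^2)$ with nonnegative coefficients, and it contains the term $\lambda^3z^2/(3w^2)$.

For $w\ge1+\gamma/4$ and $|z|\le2R$, the points $\zeta_j=f^{-j}(\lambda z)$ satisfy $|\zeta_j|\le\Lambda^{-j}/2$. Therefore
$$Q_k=\lambda\prod_{j=0}^{k-1}\frac{\operatorname{artanh}(\zeta_j/w)}{\zeta_j/w}\le C.$$
By nonnegativity of the coefficients, the series converges and is bounded by $C$ on the bidisc $|1/w|\le(1+\gamma/4)^{-1}$, $|z|\le2R$. Cauchy's estimate gives $|\partial_wQ_k|\le C$ on $[\underline w,\alpha]\times[-R,R]$.

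Nonnegativity also gives
$$|Q_k(w,z)-Q_k(w,z')|\ge\frac{\lambda^3}{3\alpha^2}|z^2-z'^2|.$$
These two bounds imply the claim. ∎

### A.3. Proof of Lemma 4.3

All constants in this proof are absolute. Write $p_a=p_{j,a}$. For complex $w$ with $|w|\ge1$, let $\tau_jE(\zeta)$ be the coefficient of $z^j$ in $\tanh\psi(z)$, where
$$\psi(z)=z+w\tanh(\zeta z/w).$$
Then $E(\zeta)=\sum_ae_a\zeta^a$ with $e_a=\binom jap_a(w)/w^a$. In particular, $e_0=1$ and $e_1=j$.

*A zero-free disc.* For $|\zeta|\le1/4$ and $|z|\le4$, the odd function $\psi$ satisfies $|\psi(z)-z|\le8|\zeta|$. Let $|\zeta|\le\zeta_0$ with $\zeta_0$ small. By Rouché's theorem, $\tanh\psi$ has exactly two poles in $|z|\le3$. They are simple, lie at $\pm z_*$ with $1\le|z_*|\le2$, and have a common residue $A$ with $1/2\le|A|\le2$. Also, $\tanh\psi$ is uniformly bounded on $|z|=3$. The residue theorem gives
$$\tau_jE(\zeta)=-2Az_*^{-j-1}+O(3^{-j}).$$
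For odd $j\ge j_0$, it follows that $E$ has no zeros in $|\zeta|\le\zeta_0$ and is bounded there by $e^{Cj}$. The Borel–Carathéodory inequality, applied to $\log E$, yields
$$E'/E=j\sum_{i\ge0}d_i\zeta^i,\qquad d_0=1,\quad|d_i|\le C_1^i,$$
for some $C_1\ge1$.

*Ratios of consecutive coefficients.* Comparing coefficients gives
$$(a+1)e_{a+1}=j\sum_{i\le a}d_ie_{a-i}.$$
Let $c_0=1/(6C_1)$. We claim that, for $a\le c_0j$,
$$e_{a+1}=\frac j{a+1}(1+\vartheta_a)e_a\qquad\text{with }|\vartheta_a|\le\tfrac12.$$
Indeed, the claim for smaller indices gives $|e_{a-i}|\le(2a/j)^i|e_a|$. Hence $|\vartheta_a|\le\sum_{i\ge1}3^{-i}=1/2$.

Consequently,
$$\frac{p_{a+1}}{p_a}=w(1+\vartheta_a)\frac j{j-a}.$$
So $p_0,\dots,p_{k+1}$ have no zeros in $|w|\ge1$, and $1/2\le|p_{a+1}/p_a|\le2$ on the unit circle for $a\le k$.

*Inversion.* For $b\le k$, define
$$L_b(p)=\frac1{2\pi i}\oint_{|w|=1}\frac{p(w)}{p_{b+1}(w)}\,dw.$$
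Expanding the contour shows that $L_b(p_a)=0$ for $a<b$ and that $L_b(p_b)=1$. The ratio bounds give $|L_b(p_a)|\le2^{a-b-1}$ for $b<a\le k$, and $|L_b(w^k)|\le2^{b+1}$. Applying $L_b$ to $w^k=\sum_ax_ap_a$ gives
$$|x_b|\le2^{b+1}+\sum_{a=b+1}^k2^{a-b-1}|x_a|.$$
Downward induction on $b$ yields $|x_b|\le2^{k+2}4^{k-b}\le4\cdot8^k$. ∎
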